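# The exact signal threshold for conditional quantile correlation screening in ultrahigh dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Li and Fu proved a sure screening theorem for the conditional quantile correlation under a sufficient lower bound on the utilities of the active predictors. We determine the weakest such bound, including its constant. Let $s\le p/2$ of $p$ predictors be active, allow fewer than $k=o(p)$ false positives, and suppose that $z=\sqrt{2\log(p/k)}+\sqrt{2\log s}=o(\sqrt n)$. We assume sub-exponential predictors, correlation curves in a known Hölder ball of order $d>1/2$, a known bound on heteroscedasticity, and standard regularity conditions. A screening rule then succeeds if the active utilities exceed $(1+\epsilon)u_n^*$ and the inactive ones are below a small multiple of $u_n^*$. When the heteroscedasticity bound is attainable, every rule fails at $(1-\epsilon)u_n^*$ in the worst case. The threshold $u_n^*$ is the separation of a single Gaussian testing problem and has order $\max\{(z/n)^{4d/(4d+1)},z^2/n\}$. We evaluate its constant outside the window $z^2\asymp n^{1/(2d+1)}$. Inside the window the threshold is still sharp, but our rule is not constructive.

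**Keywords:** Conditional quantile correlation; Sure screening; Sharp minimax threshold; Hölder class.

## 1 Introduction

This paper concerns variable screening in the model

$$Y=\beta_0(T)+\beta_1(T)X_1+\cdots+\beta_p(T)X_p+\varepsilon, \tag{1}$$

where $T\in[0,1]$ is an index variable and $p$ may far exceed the sample size $n$. Following Fan and Lv [2], one seeks a short list that contains the active set $\mathcal M_*=\{j:\beta_j\not\equiv0\}$.

Several marginal utilities serve this purpose. Fan, Ma and Dai [3] used marginal spline fits, and Liu, Li and Wu [4] used the conditional Pearson correlation. Chang, Tang and Wu [5] reached weaker signals by local empirical likelihood, down to squared size about $n^{-\varrho/(\varrho+1)}$ for smoothness $\varrho$. To handle heavy-tailed responses, Xia, Li and Fu [1] built on the quantile correlation of [6]. With $Q$ the $\tau$th quantile of $Y$ and $I=1(Y>Q)$, their utility is

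$$u_j=\mathbb E\rho_j^2(T),\qquad \rho_j(t)=\operatorname{Corr}(I,X_j\mid T=t). \tag{2}$$

Their Theorem 2.1 gives sure screening and exact selection. For smoothness $d$, its bound is effective only for active utilities of order at least $\{\log(np)/n\}^{(2d-1)/(4d+6)}$; see Remark 2. These results give sufficient conditions only.

The closest optimality results come from nonparametric testing. The squared separation rate $n^{-4d/(4d+1)}$ is due to Ingster [7], and its constant for ellipsoids to Ermakov [8]. Ingster and Stepanova [9] and Butucea and Stepanova [10] found sharp selection boundaries in Gaussian white noise. Their finite-smoothness results concern Sobolev ellipsoids with $\log p=o(n^{1/(2d+1)})$. Rates without sharp constants are known for Hölder uniformity testing with prescribed error probabilities [11] and for a single test of conditional mean independence [12]. These theorems do not cover the setting of [1], where the class is Hölder, the noise is non-Gaussian and heteroscedastic, and the quantile and conditional moments are unknown.

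We make three contributions, under the conditions of Section 2.2. First, we prove sure screening at $1+\epsilon$ times a Gaussian benchmark, for any false positive budget $k=o(p)$ and throughout the range $\log p=o(n)$. Second, we show that no rule succeeds at $1-\epsilon$ times the benchmark, provided that the assumed heteroscedasticity bound is attainable. Third, we evaluate the benchmark outside one critical window.

Several ideas are borrowed. Our scores are products of residuals, as in [13]. The quantity $\sqrt{2\log p}+\sqrt{2\log s}$ appears in [9, 10]. Quadratic tests obtained by convex duality go back to [8]; see also [14]. Lemma 2 combines the Lipschitz property of Gaussian smoothing, familiar from [15], with isoperimetry, which [16] used to obtain sharp thresholds in decoding.

Section 2 presents the method and the theorems, Section 3 concludes, and the Appendix contains the proofs.

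## 2 Varying-coefficient Screening at the Exact Threshold

### 2.1 Screening Methods

We observe $n$ independent copies of $(Y,\mathbf X,T)$. The goal is to retain $\mathcal M_*$, of size at most $s$, together with fewer than $k$ other predictors. The case $k=1$ is exact selection. Put

$$x=\sqrt{2\log(p/k)},\quad y=\sqrt{2\log s},\quad z=x+y,\quad \bar u=\max\{(z/n)^{4d/(4d+1)},\,z^2/n\},\quad \ell=\log(1/\bar u).$$

Throughout, $1\le s\le p/2$, $p/k\to\infty$ and $z^2=o(n)$. We also suppose that $z^2/n^{1/(2d+1)}\to\varkappa\in[0,\infty]$, which can always be arranged along subsequences. The exponents $d$ and $\gamma$ are specified in Section 2.2.

Let $m_2,m_{3j},m_{4j}$ be the conditional means of $I,X_j^2,X_j$ given $T$. The rule has three steps.

1. Use the first $\lceil n/\ell\rceil$ observations as a pilot sample. Compute the sample quantile $\hat Q$. On $\lceil\bar u^{-1/(2\gamma+1)}\rceil$ equal bins of $[0,1]$, compute the bin averages $\hat m_2,\hat m_{3j},\hat m_{4j}$ of $1(Y>\hat Q)$, $\min(X_j^2,\ell^2)$ and $X_j$.

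2. For each remaining observation form the score
$$V_{ij}=\frac{(X_{ij}-\hat m_{4j})\{1(Y_i>\hat Q)-\hat m_2\}}{\{(\hat m_{3j}-\hat m_{4j}^2)(\hat m_2-\hat m_2^2)\}^{1/2}},$$
with all functions evaluated at $T_i$ and undefined values set to zero. Split $[0,1]$ into $N\asymp\bar u^{-1/(2d)}$ equal blocks, and each block into $D$ equal cells, where $D$ is a large constant. There are $L=ND$ cells. Cell $l$ has midpoint $t_l$, count $n_l$ and mean score $\hat\rho_{jl}$.

3. Put $j$ in $\widehat{\mathcal M}$ if $\max_l|\hat\rho_{jl}|>1/\ell$ or if a final test rejects. For $\varkappa=0$ this is the quadratic test of Appendix A.3. For $\varkappa>0$ it is the randomized test of Appendix A.4.

### 2.2 Theoretical Properties

Fix $d=r+\alpha>1/2$, where $r\ge0$ is an integer and $0<\alpha\le1$, and write

$$[g]_d=\sup_{t\ne t'}\frac{|g^{(r)}(t)-g^{(r)}(t')|}{|t-t'|^\alpha},\qquad d'=\min(d,1),\qquad q=2+\frac1{2d}.$$

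Fix also $\gamma\in(1/2,d')$, positive constants $R,K$, and a continuous function $\omega\ge1$ on $[0,1]$. Let $\xi=\{I-m_2(T)\}/\operatorname{Var}(I\mid T)^{1/2}$. The class $\mathcal P$ consists of the laws that satisfy the following conditions for every $j$.

(A1) $T$ has density $f$, which does not depend on $n$, and $1/K\le f\le K$.

(A2) $\mathbb E\{\exp(|X_j|/K)\mid T\}\le K$.

(A3) $[\rho_j]_d\le R$, and $[m_2]_\gamma,[m_{3j}]_\gamma,[m_{4j}]_\gamma\le K$.

(A4) On $[Q-1/K,Q+1/K]$, the density of $Y$ is at least $1/K$, and its conditional density given $(X_j,T)$ is at most $K$.

(A5) $\operatorname{Var}(I\mid T)$ and $\operatorname{Var}(X_j\mid T)$ are at least $1/K$, and
$$\mathbb E\{\xi^2\operatorname{Var}(X_j\mid I,T)\mid T\}\le\omega(T)\operatorname{Var}(X_j\mid T).$$

**Remark 1.** The last inequality always holds with

$$\omega=\bar\omega:=\max(m_2,1-m_2)/\min(m_2,1-m_2),$$

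and hence with $\omega\equiv K$. It holds with $\omega\equiv1$ if $\operatorname{Var}(X_j\mid I,T)$ does not depend on $I$. Since $\rho_j$ is a smooth function of conditional moments, conditions (C1)–(C5) of [1], with a fixed law of $T$, imply (A1)–(A5) for suitable constants.

To define the benchmark, consider the white noise experiment

$$d\mathcal Y(t)=\rho(t)\,dt+\{\omega(t)/(nf(t))\}^{1/2}\,dB(t),\qquad 0\le t\le1, \tag{3}$$

and let $\mathcal H(u)=\{\rho:[\rho]_d\le R,\ \int\rho^2f\ge u\}$. Let $u_n^*$ be the infimum of those $u$ for which some test of $\rho=0$ has level $\Phi(-x)$ and type II error at most $\Phi(-y)$ throughout $\mathcal H(u)$.

**Theorem 2.1 (Sure Screening Property).** *Let $0<\epsilon<1$. The rule of Section 2.1 can be tuned, without knowledge of $f$, so that the following hold uniformly over $\mathcal P$ for some $c>0$.*

*(i) There is an event $\Omega$ with $P(\Omega)\to1$ such that, for large $n$ and every $j$,*

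$$P(j\notin\widehat{\mathcal M},\,\Omega)\le s^{-1}e^{-cz^2}\quad\text{if }u_j\ge(1+\epsilon)u_n^*,$$
$$P(j\in\widehat{\mathcal M},\,\Omega)\le (k/p)\,e^{-cz^2}\quad\text{if }u_j\le cu_n^*.$$

*(ii) If $|\mathcal M_*|\le s$ and $\min_{j\in\mathcal M_*}u_j\ge(1+\epsilon)u_n^*$, then $P(\mathcal M_*\subset\widehat{\mathcal M})\to1$.*

*(iii) If also $\max_{j\notin\mathcal M_*}u_j\le cu_n^*$, then*

$$P\big(\mathcal M_*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}\setminus\mathcal M_*|<k\big)\to1.$$

**Theorem 2.2 (Necessity of the Threshold).** *Fix a law of $(T,Y)$ with $\mathbb E|Y|<\infty$ that is the marginal of a member of $\mathcal P$. Suppose that $1\le\omega\le\bar\omega$ and that $K$ is large enough, depending on this law. For $0<\epsilon<1$, let $\mathcal P_\epsilon$ consist of the members of $\mathcal P$ with this marginal for which:*

- *model (1) holds with $\mathbb E(\varepsilon\mid T)=\mathbb E(\varepsilon X_j\mid T)=0$ for all $j$, and $|\mathcal M_*|=s$;*
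- *$u_j\ge(1-\epsilon)u_n^*$ for $j\in\mathcal M_*$, and $u_j=0$ otherwise.*

*Then, with the supremum taken over all rules, randomized or not,*

$$\sup_{\widehat{\mathcal M}}\inf_{P\in\mathcal P_\epsilon}P\big(\mathcal M_*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}\setminus\mathcal M_*|<k\big)\to0.$$

To evaluate $u_n^*$, call a stationary process $\zeta$ on $\mathbb R$ *admissible* if $[\zeta]_d\le1$ almost surely. Write $C_\zeta(t)=\mathbb E\zeta(0)\zeta(t)$ and set

$$A=\inf\Big\{\int_{\mathbb R}C_\zeta^2:\ \zeta\text{ admissible},\ C_\zeta(0)=1\Big\},\qquad J=\int_0^1f^{1/(2d+1)}\omega^{4d/(2d+1)}.$$

**Theorem 2.3 (Value of the Threshold).** *Under (A1), $u_n^*\asymp\bar u$. Moreover:*

*(i) If $\varkappa=0$, then $0<A<\infty$ and*

$$u_n^*\sim u^\circ:=\Big(\frac{2R^{1/d}J^{q-1}z^2}{An^2}\Big)^{2d/(4d+1)}.$$

*(ii) If $\varkappa=\infty$, then $u_n^*\sim(\max\omega)\,z^2/n$.*

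*(iii) For integer $d$, $A^\circ\le A\le(\pi^2/8)^{1/(2d)}A^\circ$, where $A^\circ=2\pi(2d+1)(4d+1)^{-1-1/(2d)}$.*

Here $A^\circ$ is the constant of the Sobolev problem [8]. Using it in place of $A$ overstates $u^\circ$ by at most 4.3% for $d=1$ and 2.4% for $d=2$.

**Remark 2.** Let $u=L_nn^{-2\kappa}$ be the signal level in [1], where $L_n$ is the spline dimension. The bound in their Theorem 2.1(i) vanishes only if $u\gtrsim L_n^2\{\log(np)/n\}^{1/2}$, and their condition (C7) requires $u\gg L_n^{1/2-d}$. Together these force

$$u\gtrsim\{\log(np)/n\}^{(2d-1)/(4d+6)}.$$

For $d=2$, $k=1$ and polynomial $p$, this is $(\log n/n)^{3/14}$, whereas $u_n^*\asymp(\sqrt{\log n}/n)^{8/9}$.

**Remark 3.** Our rule does not estimate $u_j$. Theorem 2.1(i) bounds the two selection errors directly, in place of the deviation inequality of [1]. Their part (iii) allows larger inactive utilities when the active ones are also larger. That case follows by running our rule with a larger nominal $p$, so that $u_n^*$ falls between the two groups.

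## 3 Concluding Remarks

Over the class $\mathcal P$, and for attainable $\omega$, conditional quantile correlation screening has a sharp threshold equal to that of one Gaussian test. Not knowing the quantile, the conditional moments, the design density or the distribution of the predictors costs nothing to first order.

The results are asymptotic, and the tuning uses $s,d,\gamma,R,K$ and $\omega$. We do not address adaptation to these quantities. For $0<\varkappa<\infty$ we prove sharpness and find the order of $u_n^*$, but we do not evaluate its constant, and the final test comes from an existence argument.

## Appendix: Proofs

An event is *negligible* if its probability is $O(e^{-z^2})$. The symbol $\|\cdot\|$ denotes the $L^2$ or $\ell_2$ norm. Terms $o(\cdot)$ are uniform over $\mathcal P$, $j$ and the cells, for fixed tuning constants. In bounds that display $D$, the constant $C$ does not depend on $D$, and $n$ is large. We write $G$ for a sequence of independent $N(0,1)$ variables.

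We use four standard results.

- **(T1)** (Neyman–Pearson.) For any test $\varphi$, the map $\theta\mapsto\Phi^{-1}\{\mathbb E\varphi(\theta+G)\}$ is 1-Lipschitz on $\ell_2$.
- **(T2)** (Gaussian isoperimetry [17].) Let $H$ be measurable and 1-Lipschitz under $\ell_2$ shifts. If $P\{H(G)\le h\}\ge\Phi(w)$, then $P\{H(G)\le h+t\}\ge\Phi(w+t)$ for $t\ge0$. In particular, $P(\|G_{\le L}\|>\sqrt{2L}+t)\le\Phi(-t)$.
- **(T3)** (Sakhanenko; see [18].) A sum $S_m$ of $m$ i.i.d. centred sub-exponential variables with unit variance can be coupled with a standard normal $G_1$ so that $\mathbb E\exp(c|S_m-\sqrt mG_1|)\le Cm$. The constants depend only on the sub-exponential norm.
- **(T4)** (Gärtner–Ellis [19].) If $z^{-2}\log\mathbb Ee^{\lambda S_n}\to\mu\lambda+\kappa^2\lambda^2/2$ for all real $\lambda$, with $\kappa>0$, then $S_n/z^2$ satisfies the large deviation principle with speed $z^2$ and rate $(w-\mu)^2/(2\kappa^2)$.

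Taylor's formula and the equivalence of norms on polynomials give, on an interval $\mathcal I$ of length $h$,

$$\sup_{\mathcal I}|g^{(i)}|\le Ch^{-i}\{h^{-1/2}\|g\|_{L^2(\mathcal I)}+h^d[g]_d\},\qquad 0\le i\le r. \tag{4}$$

Let $\operatorname{osc}g$ be the step function equal, on each cell, to the oscillation of $g$ there. Applying (4) on each block when $d>1$, and the definition of $[g]_d$ otherwise, we get

$$\|\operatorname{osc}g\|\le CD^{-d'}(\|g\|+N^{-d}[g]_d). \tag{5}$$

For $N=1$ this bound also holds in the supremum norm.

### A.1 The scores

Put $m=n/L$. Since $d>1/2$,

$$m/\ell^6\gg n\bar u\gtrsim z^2+\log n. \tag{6}$$

**Lemma 1.** *There is an event $\Omega$, determined by the pilot sample and the cell memberships, with $P(\Omega)\to1$, on which $n_l=\{1+o(1)\}n\int_lf$. Fix $j$. On $\Omega$, outside a negligible set of pilot samples, the following hold conditionally on the pilot sample and the cell memberships.*

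*(a) The scores are independent, identically distributed within cells, and uniformly sub-exponential. Their mean $\mu_l$ in cell $l$ is within $o(1)\sup_l|\rho_j|+o(\bar u^{1/2})$ of the range of $\rho_j$ on that cell, where $\sup_l$ is the supremum over the cell.*

*(b) If $\|\rho_j\|_\infty\le2/\ell$, their variance in cell $l$ is at most $\omega(t_l)+o(1)$.*

*(c) Outside a negligible event, $\max_l|\hat\rho_{jl}|>1/\ell$ holds if $\|\rho_j\|_\infty>2/\ell$ and fails if $u_j=O(\bar u)$.*

*Proof.* Put $\delta=\bar u^{1/2}/\ell$ and $\Delta=\ell\bar u^{\gamma/(2\gamma+1)}$. As $\gamma>1/2$, we have $\Delta^2=o(\bar u^{1/2})$. Since $n\delta^2/\ell\to\infty$, (A4) gives $|\hat Q-Q|\le\delta$ with probability tending to one. With probability tending to one, all bin and cell counts are also $1+o(1)$ times their means.

A bin count multiplied by $\Delta^2$ is then of order $n\bar u\ell$. By Bernstein's and Hoeffding's inequalities, (A2), (A3) and (6), outside a negligible event,

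$$\|\hat m_{4j}-m_{4j}\|_\infty\le C\Delta,\qquad\|\hat m_{3j}-m_{3j}\|_\infty=o(1).$$

Sandwiching $1(Y>\hat Q)$ between $1(Y>Q\pm\delta)$ gives $\|\hat m_2-m_2\|_\infty\le C\Delta$ in the same way. Let $\Omega$ be the intersection of the above events that do not involve $j$.

For a new observation, (A2) and (A4) give $\mathbb E\{(1+X_j^2)|1(Y>\hat Q)-I|\mid T\}\le C\delta$. Hence the numerator of the score has conditional mean $\operatorname{Cov}(X_j,I\mid T)+O(\delta+\Delta^2)$. The denominator has relative error $o(1)$. This proves (a).

Since $I$ is binary, the conditionally standardized $X_j$ equals $\rho_j(T)\xi+e$ with $\mathbb E(e\mid I,T)=0$. By (A5), $\mathbb E(V_{ij}^2\mid T_i)\le\omega(T_i)+C\rho_j^2(T_i)+o(1)$, which proves (b).

By Bernstein's inequality and (6), $\max_l|\hat\rho_{jl}-\mu_l|\le1/(3\ell)$ outside a negligible event. As $|\rho_j|\le1$, (4) bounds the cell oscillations by $CL^{-d'}=o(1/\ell)$. If $u_j=O(\bar u)$, it also gives $\|\rho_j\|_\infty\le C\bar u^{d/(2d+1)}=o(1/\ell)$. Now (c) follows from (a). ∎

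By (c), the final tests need to be analysed only when $\|\rho_j\|_\infty\le2/\ell$. We do this conditionally, as in Lemma 1, and drop the index $j$.

### A.2 Two further lemmas

The first lemma shows that a slight reduction in noise makes any Gaussian test more accurate and stable under perturbations.

**Lemma 2.** *Fix $0<a<1$. Put $\bar a=\sqrt{1-a^2}$, $c_1=(1-a)/8$ and $c_2=c_1\min(a,\bar a)/2$. Suppose that a test of $0$ against $\Theta\subset\ell_2$, based on $\theta+G$, has errors at most $\Phi(c_2z-x)$ and $\Phi(c_2z-y)$. For large $z$ there is a 1-Lipschitz $H$ such that, for all $\theta\in\Theta$,*

$$P\{H(aG)>-2c_1z\}\le\Phi(-x-c_1z),\qquad P\{H(\theta+aG)<2c_1z\}\le\Phi(-y-c_1z). \tag{7}$$

*Proof.* Put $x'=x-c_1z$. We first check that, for large $z$,

$$\Phi(-ax')\Phi(-\bar ax')>\Phi(c_2z-x). \tag{8}$$

- If $x'\ge0$, the left side is at least $e^{-x'^2/2}/\{2\pi(1+z)^2\}$, and the right side is at most $e^{-x'^2/2-c_1^2z^2/8}$.
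- If $x'<0$ and $x-c_2z\ge1$, the left side exceeds $1/4>\Phi(-1)$.
- If $x-c_2z<1$, one minus the left side is at most $2\Phi[\min(a,\bar a)\{1-(c_1-c_2)z\}]$. This is less than $\Phi(-c_2z)\le\Phi(x-c_2z)$, because $\min(a,\bar a)(c_1-c_2)>c_2$.

Let $\varphi$ be the given test and set $H_0(w)=\bar a\Phi^{-1}\{\mathbb E\varphi(w+\bar aG)\}$. It is 1-Lipschitz by (T1), and

$$\Phi(c_2z-x)\ge\mathbb E\Phi\{H_0(aG)/\bar a\}\ge P\{H_0(aG)\ge-\bar a^2x'\}\,\Phi(-\bar ax').$$

By (8), $P\{H_0(aG)\le-\bar a^2x'\}\ge\Phi(ax')$. Apply (T2) with $t=x+c_1z-ax'$. With probability at least $\Phi(x+c_1z)$,

$$H_0(aG)\le-\bar a^2x'+at\le-(1-a)x+2c_1z.$$

Symmetrically, $H_0(\theta+aG)\ge(1-a)y-2c_1z$ with probability at least $\Phi(y+c_1z)$. The two levels differ by $4c_1z$. Subtract their midpoint from $H_0$ and truncate to $[-z,z]$. ∎

For a random function $g$ on $[0,1]$ with $[g]_d\le1$ and $\mathbb E\|g\|^2<\infty$, call $\Gamma=\mathbb E\,g\otimes g$ its kernel, so that $\operatorname{tr}\Gamma=\mathbb E\|g\|^2$. These kernels form a convex set $\mathcal K$ containing zero.

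**Lemma 3.** *We have $0<A<\infty$. Fix $\eta\in(0,1)$ and put $A'=(1-\eta)^qA$. There is a bounded equicontinuous family $\mathcal G$ of functions supported in $(0,1)$, every concatenation $\sum_bg_b(\cdot-b)$ of whose members has seminorm $[\cdot]_d$ at most one, such that the following hold for all small $v>0$.*

*(a) Every $\Gamma\in\mathcal K$ with trace $v$ has $\|\Gamma\|^2\ge A'v^q$.*

*(b) Some symmetrically distributed random element of $\mathcal G$ has a kernel with trace in $[(1-\eta)v,v]$ and squared norm at most $(1+\eta)Av^q$.*

*(c) There is a symmetric $W_v\in L^2([0,1]^2)$ such that, whenever $[g]_d\le1$,*

$$2\langle W_v,g\otimes g\rangle\ge\|W_v\|^2+qA'v^{q-1}\|g\|^2-(q-1)A'v^q. \tag{9}$$

*Proof.* Split an interval $\mathcal I$ into $\lceil|\mathcal I|/h\rceil$ equal pieces, where $h\le|\mathcal I|$, and project onto piecewise polynomials of degree $r$. The squared error is at most $|\mathcal I|h^{2d}$, and the projection has rank at most $C|\mathcal I|/h$. Therefore

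$$\mathbb E\int_{\mathcal I}g^2\le|\mathcal I|h^{2d}+C(|\mathcal I|/h)^{1/2}\|\Gamma\|. \tag{10}$$

The restriction of an admissible $\zeta$ to $[0,1]$ has $\|\Gamma\|^2\le\int C_\zeta^2$. So (10) with $h^{2d}=1/2$ gives $A>0$.

Conversely, concatenate independent copies of a symmetric random function with kernel $\Gamma$, and shift by a uniform variable on $[0,1]$. The result is stationary, with $C_\zeta(t)=\int\Gamma(t',t'+t)\,dt'$. By the Cauchy–Schwarz inequality,

$$C_\zeta(0)=\operatorname{tr}\Gamma,\qquad\int C_\zeta^2\le\|\Gamma\|^2. \tag{11}$$

The scaling $\zeta\mapsto h^d\zeta(\cdot/h)$ shows that the infimum of $\int C_\zeta^2$ subject to $C_\zeta(0)=v$ is $Av^q$. Applying (11) to a small smooth bump with a random sign gives $A<\infty$.

*Tapering.* Fix a small $\delta>0$. Take a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[\delta,1-\delta]$ and zero outside $[\delta/2,1-\delta/2]$. Define

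$$\mathcal G=\{\chi g/(1+\delta):\ [g]_d\le1,\ \|g\|^2\le\delta_1\}.$$

By (4), for such $g$ we have $\max_{i\le r}\|g^{(i)}\|_\infty\to0$ uniformly as $\delta_1\to0$. Leibniz's rule gives $[\chi g]_d\le1+C_\delta\max_{i\le r}\|g^{(i)}\|_\infty$. In a concatenation, the supports are at least $\delta$ apart and the $r$th derivatives are uniformly small. Thus $\mathcal G$ has the stated properties for small $\delta_1$.

Let $g$ have kernel $\Gamma$ with trace $v$ and $\|\Gamma\|^2\le2Av^q$. Put $w=\max(1,\|g\|^2/\delta_1)$. Reweight the law of $g$ by $w/\mathbb Ew$ and replace $g$ by $g/\sqrt w$. The kernel becomes $\Gamma/\mathbb Ew$, where $1\le\mathbb Ew\le1+v/\delta_1$.

Now multiply by $\chi/(1+\delta)$ and a random sign. This gives a random element of $\mathcal G$ and does not increase the norm of the kernel. By (10) with $h=v^{1/(2d)}$, the two end intervals of length $\delta$ carry trace at most $C\sqrt\delta\,v$. For small $\delta$ and then small $v$, the final trace lies in $[(1-\eta)v,v]$.

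Tapering followed by (11) proves (a), which is trivial when $\|\Gamma\|^2>2Av^q$. Tapering the restriction of a nearly optimal stationary process proves (b).

*Duality.* Put $\lambda=qA'v^{q-1}$ and $\Psi=\sup_{\mathcal K}(\lambda\operatorname{tr}\Gamma-\|\Gamma\|^2)$. Suppose that (a) holds for traces up to $v_1$. Scaling down a kernel with larger trace shows that it satisfies $\|\Gamma\|^2\ge A'v_1^{q-1}\operatorname{tr}\Gamma$, so its objective value is nonpositive for small $v$. Hence

$$\Psi\le\sup_{w\ge0}(\lambda w-A'w^q)=(q-1)A'v^q.$$

By the parallelogram law, a maximizing sequence $\Gamma_i$ converges in $L^2$ to some $W_v$, and $\lambda\operatorname{tr}\Gamma_i\to\Psi+\|W_v\|^2$. Insert $(1-t)\Gamma_i+t\,g\otimes g$ in the objective and let $i\to\infty$:

$$(1-t)(\Psi+\|W_v\|^2)+t\lambda\|g\|^2-\|(1-t)W_v+t\,g\otimes g\|^2\le\Psi.$$

Equality holds at $t=0$, and the right derivative there gives (9). ∎

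### A.3 The upper bound when $\varkappa=0$

Fix $\epsilon'\in(-1,1)$ and a small $\eta>0$. Take $N=\lceil(v_*/\bar u)^{1/(2d)}\rceil$ for a small constant $v_*$. For each block $b$ define

$$f_b=\max_{l\in b}\frac{Ln_l}n,\qquad\iota_b=\min_{l\in b}\frac{Ln_l}{n\omega(t_l)},\qquad w_b=(f_b/\iota_b^2)^{1/(q-1)},\qquad\hat J=\frac1N\sum_bf_bw_b.$$

By Lebesgue's differentiation theorem, the step functions $f_b$ and $\iota_b$ converge boundedly and almost everywhere to $f$ and $f/\omega$. Hence $\hat J\to J$.

Let $u$ be $(1+\epsilon')u^\circ$, computed with $\hat J$ in place of $J$. Put

$$v=N^{2d}u/R^2,\qquad v_b=vw_b/\hat J,\qquad\varsigma^2=N^{2d+1}/(nR^2).$$

The $v_b$ lie between constant multiples of $v_*$ that do not depend on $D$ or $f$. Choose $v_*$ so small that Lemma 3 applies to them. The definitions give

$$\iota_b^2v_b^{q-1}=(v/\hat J)^{q-1}f_b,\qquad\sum_bf_bv_b=Nv,\qquad A\sum_b\iota_b^2v_b^q=2(1+\epsilon')^q\varsigma^4z^2. \tag{12}$$

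In particular $N\asymp\varsigma^4z^2$. Also $\varsigma^2\asymp(n/z^{4d+2})^{1/(4d+1)}\to\infty$.

*The test.* Take $\epsilon'=\epsilon/2$ and $c_0=\epsilon'/5$. Put $g_b(t)=R^{-1}N^d\rho\{(b-1+t)/N\}$, so that $[g_b]_d\le1$. Define $\hat g_b$ in the same way from the step function $(\hat\rho_l)$. Let $W_b^\circ$ be $W_{v_b}$ set to zero on the $D$ diagonal squares of the cell grid. Define

$$S=\sum_b\iota_b^2\langle W_b^\circ,\hat g_b\otimes\hat g_b\rangle,\qquad\mathcal E=A'\sum_b\iota_b^2v_b^q,\qquad\mathcal V=\sum_b\iota_b^2\|W_{v_b}\|^2,$$

$$\mathcal B=(\mathcal V+\mathcal E)/2,\qquad\Sigma=\varsigma^2\mathcal B\,(2/\mathcal E)^{1/2}.$$

The test rejects when $S/\Sigma>x+2c_0z$.

Taking $g=0$ in (9) gives $\mathcal V\le(q-1)\mathcal E$, so $\mathcal B\asymp\mathcal E\asymp N$. Moreover,

$$\Sigma^2\ge2\varsigma^4\mathcal V,\qquad\mathcal B/\Sigma=\{(1-\eta)(1+\epsilon')\}^{q/2}z. \tag{13}$$

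*Analysis.* Condition further on $\max_l|\hat\rho_l-\mu_l|\le1$, whose complement is negligible. This preserves independence between cells and changes their means and variances by $O(e^{-cm})$. By Bernstein's inequality, it makes $\sqrt m(\hat\rho_l-\mu_l)$ uniformly sub-Gaussian.

The centred cell values of $\hat g_b$ are therefore sub-Gaussian with norm $O(\varsigma)$, and have variance at most $\{1+o(1)\}D\varsigma^2/\iota_b$. Write $S=S_0+S_1+S_2$, where the terms are constant, linear and quadratic in these centred values. Put $\nu=\int\rho^2f/u$. Then $\sum_b(1+\|g_b\|^2)\le CN(1+\nu)$.

By (4), (5) and Lemma 1(a),

$$\|g_b\|_\infty\le C(1+\|g_b\|),\qquad\|\mathbb E\hat g_b-g_b\|_\infty\le CD^{-d'}(1+\|g_b\|).$$

The diagonal squares have total area $1/D$. Consequently,

$$\Big|S_0-\sum_b\iota_b^2\langle W_{v_b},g_b\otimes g_b\rangle\Big|\le CD^{-1/2}N(1+\nu).$$

The oscillation bound also gives $\sum_bf_b\|g_b\|^2\ge Nv\nu-CD^{-1/2}N(1+\nu)$. Summing (9) with weights $\iota_b^2$ and using (12), we obtain

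$$2S_0\ge\mathcal V+\mathcal E\{q\nu-(q-1)\}-CD^{-1/2}N(1+\nu).$$

For large $D$, it follows that $2S_0\ge\mathcal V+(1-\eta)\mathcal E\nu$ when $\nu\ge1$. On the other hand, $S_0\le CN(\nu+D^{-1/2})\le\eta\mathcal E/2$ when $\nu$ is below a small constant.

The term $S_1$ is sub-Gaussian with variance proxy $O\{\varsigma^2N(1+\nu)\}$. Since $N/\varsigma^2\asymp\varsigma^2z^2\gg z^2$, we have $|S_1|\le\eta\mathcal E\max(1,\nu)/2$ outside a negligible event. There,

$$S\ge(1-2\eta)\mathcal B+S_2\ \text{ if }\nu\ge1,\qquad S\le2\eta\mathcal B+S_2\ \text{ if $\nu$ is small}. \tag{14}$$

Because the diagonal was removed, $S_2/\varsigma^2$ is a sum of $N$ independent, centred, uniformly sub-exponential variables. Their total variance is at most $\{2+o(1)\}\mathcal V$. Hence, for small $|\lambda|$,

$$\log\mathbb Ee^{\lambda S_2/\varsigma^2}\le\{1+o(1)\}\lambda^2\mathcal V+CN|\lambda|^3.$$

For $0\le t\le2z$, take $\lambda=\pm t\varsigma^2/\Sigma=O(z/\sqrt N)=o(1)$. This gives

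$$P(\pm S_2/\Sigma\ge t)\le e^{-t^2/2+o(z^2)}.$$

By (13), for small $\eta$ we have $(1-2\eta)\mathcal B/\Sigma\ge(1+4c_0)z$ and $2\eta\mathcal B/\Sigma\le c_0z$. Together with (14), this bounds the two error probabilities by $e^{-x^2/2-cz^2}$ and $e^{-y^2/2-cz^2}$.

The same proof applies in (3), with $n_l=n\int_lf$ and $\hat\rho_l=\int_l(f/\omega)\,d\mathcal Y\big/\int_l(f/\omega)$. Thus $\limsup u_n^*/u^\circ\le1$. The reverse inequality is proved in A.6 without using Theorem 2.1. Since $u\sim(1+\epsilon/2)u^\circ$, Theorem 2.1(i) follows for $\varkappa=0$.

### A.4 The upper bound when $\varkappa>0$

Take $N=\lceil(n/z^2)^{1/(2d)}\rceil$. Then $N=O(z^2)$ and $N=O(n^{1/(2d+1)})$, and $N=o(z^2)$ if $\varkappa=\infty$.

Choose an orthonormal basis of $L^2(nf/\omega)$ that begins with the normalized cell indicators. In this basis, (3) is the experiment $\theta(\rho)+G$. Define

$$\hat\theta(\rho)=\big(\{n_l/\omega(t_l)\}^{1/2}\rho(t_l)\big)_{l\le L},\qquad\hat u(\rho)=n^{-1}\sum_ln_l\rho^2(t_l),$$

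and pad $\hat\theta$ with zeros. If each $n_l$ is within a factor $1\pm\delta$ of $n\int_lf$, then (5) and $\sqrt nN^{-d}\le z$ give, for $[\rho]_d\le R$,

$$\|\hat\theta(\rho)-\theta(\rho)\|+\sqrt n\,\Big|\hat u(\rho)^{1/2}-\Big(\int\rho^2f\Big)^{1/2}\Big|\le C(D^{-d'}+\delta)(\|\theta(\rho)\|+z). \tag{15}$$

Put $M=\sqrt{2L}+3z\le C\sqrt D\,z$. Because $d'>1/2$, the ratio $D^{-d'}M/z$ is arbitrarily small for large $D$.

*Proof of Theorem 2.3 for $\varkappa>0$.* Reject when the first $L$ coordinates have norm above $x+\sqrt{2L}$. By (T2), this test has level $\Phi(-x)$. Projecting on the direction of the mean shows that its type II error is at most $\Phi(-y)$ when $\|\theta_{\le L}\|\ge z+\sqrt{2L}$. By (15),

$$\|\theta_{\le L}\|\ge\|\theta\|-CD^{-d'}(\|\theta\|+z),$$

and $\|\theta\|^2\ge n\int\rho^2f/\max\omega$. So $u_n^*=O(z^2/n)$. If $\varkappa=\infty$, letting $D\to\infty$ after $n$ gives $\limsup nu_n^*/z^2\le\max\omega$.

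Conversely, fix a smooth function supported where $\omega\ge(1-\epsilon)\max\omega$, and scale it so that $\|\theta\|=(1-\epsilon)z$. For large $n$ it belongs to $\mathcal H\{(1-\epsilon)^3(\max\omega)z^2/n\}$. By (T1), no test has the required errors against it. ∎

*Gaussian approximation.* Let $\hat v_l$ be the cell average of $\min(V_{ij}^2,\ell^2)/\omega(t_l)$. Draw an auxiliary standard normal sequence $G'$ and set

$$Z_l=\{n_l/\omega(t_l)\}^{1/2}\hat\rho_l+(1-\hat v_l)_+^{1/2}G_l'\quad(l\le L),\qquad Z_l=G_l'\quad(l>L).$$

We claim that, on an enlarged probability space and outside a negligible event,

$$\|Z-\hat\theta(\rho)-G\|\le CD^{-d'}(\|\hat\theta(\rho)\|+z). \tag{16}$$

Let $v_l\le1+o(1)$ be the score variance in cell $l$ divided by $\omega(t_l)$. By Hoeffding's inequality, (6) and $\mu_l=o(1)$, we have $\max_l|\hat v_l-v_l|=o(1)$ outside a negligible event. Also $\|G'_{\le L}\|=O(z)$ outside a negligible event. So replacing $\hat v_l$ by $v_l$ moves $Z$ by $o(z)$.

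After this replacement, each centred $Z_l$ with $l\le L$ is distributed as a normalized sum of $n_l$ i.i.d. sub-exponential variables of variance $\max(1,v_l)=1+o(1)$. Apply (T3) independently in each cell. By Markov's inequality, outside a negligible event the sum of the absolute coupling errors is at most

$$C(L\log n+z^2)/\sqrt m=o(z).$$

Here we used (6), $\sqrt L=O(z)$ and $L\log n=o(\sqrt n)$. Rescaling the Gaussian variables to unit variance costs $o(1)\|G_{\le L}\|=o(z)$. Lemma 1(a) and (5) control the means, and (16) follows.

*The test.* Take $a^2=(1+\epsilon/4)/(1+\epsilon/2)$ in Lemma 2. Call $w>0$ *feasible* if some 1-Lipschitz $H$ satisfies the first inequality in (7) and

$$P\{H(a\hat\theta(\rho)+aG)<c_1z\}\le\Phi(-y-c_1z)$$

whenever $[\rho]_d\le R$, $\hat u(\rho)\ge w$ and $\|\hat\theta(\rho)\|\le8M$. This definition involves the counts but not $f$. Choose $H$ for a feasible $w$ within $1/n$ of the infimum. Reject when

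$$\|Z_{\le L}\|>M\quad\text{or}\quad H(aZ)>0.$$

*Analysis.* If $\rho\in\mathcal H\{(1+\epsilon/2)u_n^*\}$, then $a\rho\in\mathcal H\{(1+\epsilon/4)u_n^*\}$. By the definition of $u_n^*$, Lemma 2 applies to the latter class. Since $u_n^*\asymp z^2/n$, (15) shows for large $D$ that $(1+2\epsilon/3)u_n^*$ is feasible. It also shows that $\hat u(\rho_j)\ge(1+5\epsilon/6)u_n^*$ whenever $u_j\ge(1+\epsilon)u_n^*$.

Consider such a $j$. If $\|\hat\theta\|>8M$, then (16) gives $\|Z_{\le L}\|>M$ outside a negligible event. Otherwise the right side of (16) is less than $c_1z$, and the test accepts with probability at most $\Phi(-y-c_1z)+O(e^{-z^2})$.

If instead $u_j\le cu_n^*$ with $c$ small, then (15) and (16) give $\|Z-G\|\le c_1z$ outside a negligible event. The test rejects with probability at most $\Phi(-x-c_1z)+O(e^{-z^2})$. This proves Theorem 2.1(i) for $\varkappa>0$.

*Proof of Theorem 2.1(ii) and (iii).* In every regime, part (i) shows that the expected number of missed active predictors on $\Omega$ is at most $e^{-cz^2}$. The expected number of false positives on $\Omega$ is at most $ke^{-cz^2}$. Apply Markov's inequality. ∎

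### A.5 A reduction for the lower bound

*A Gaussian submodel.* Fix a small $\delta>0$. Take a Lipschitz function between $\omega-\delta$ and $\omega-\delta/2$, and let $\omega'$ be its maximum with one. Then $\omega'\le\omega\le(1+\delta)\omega'$. Define

$$\psi(t)=\frac{\omega'(t)-1}{\mathbb E(\xi^3\mid T=t)},\qquad\sigma^2=1+\psi(T)\xi,$$

with $\psi=0$ where $\omega'=1$. We have $|\mathbb E(\xi^3\mid T)|=\bar\omega^{1/2}-\bar\omega^{-1/2}$, which is bounded away from zero where $\omega'>1$. Hence $[\psi]_\gamma<\infty$.

Where $\omega'>1$ we also have $\omega'<\bar\omega$. Checking the two values of $\xi$ then shows that $\sigma^2>0$. The identity $\xi^2=1+\xi\,\mathbb E(\xi^3\mid T)$ gives $\sigma^2\xi=\psi+\omega'\xi$.

Given curves $\rho_j$ with $\|\rho_j\|_\infty<1$, put $\vartheta_j=\rho_j/(1-\rho_j^2)^{1/2}$. With $G$ independent of $(T,Y)$, set

$$X_j=\sigma G_j+\vartheta_j(T)\{\xi+\psi(T)/\omega'(T)\}. \tag{17}$$

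Then $\operatorname{Cov}(\mathbf X\mid T)=\mathrm{Id}+\vartheta\vartheta^{\top}$, the correlation curves are exactly the $\rho_j$, and $\mathbb E\{\xi^2\operatorname{Var}(X_j\mid I,T)\mid T\}=\omega'$.

The conditional density of $Y$ given $(X_j,T)$ is at most its density given $T$ divided by $\min(m_2,1-m_2)$. Also $\sigma^2\le1/\min(m_2,1-m_2)$. All curves used below have $[\rho_j]_d\le R$ and $\int\rho_j^2=O(\bar u)$. By (4) and $\gamma<d'$, they satisfy $\|\vartheta_j\|_\infty+[\vartheta_j]_\gamma\to0$. So these laws belong to $\mathcal P$ for large $n$.

The conditional normal equations have the solution

$$\beta_j=\vartheta_j\operatorname{Cov}(\xi,Y\mid T)\Big/\Big(1+\sum_i\vartheta_i^2\Big),$$

and $\operatorname{Cov}(\xi,Y\mid T)>0$. Thus (1) holds as required, with $\mathcal M_*=\{j:\rho_j\not\equiv0\}$.

Condition on the design $(T_i,Y_i)_{i\le n}$. The predictor columns are then independent, and each is equivalent to the Gaussian shift experiment

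$$U_i\vartheta(T_i)+G_i\quad(i\le n),\qquad U_i=\sigma_i\xi_i/\omega'(T_i). \tag{18}$$

The $U_i$ are bounded, and $\mathbb E(U_i^2\mid T_i)=1/\omega'(T_i)$. By Bernstein's inequality, with probability tending to one,

$$\sum_{i:\,T_i\in l}U_i^2=\{1+o(1)\}\,n\int_lf/\omega' \tag{19}$$

uniformly over the cells and over all $D$ up to a slowly growing bound. It suffices to consider sequences of designs that satisfy (19).

Call a prior $\Pi$ on $\rho$ *hard* for an experiment if there are $e_0,e_1$ with

$$e_0\,p/k\to\infty,\qquad(1-e_1)^s\to0,$$

such that every test of $\rho=0$ at level $e_0$ has $\Pi$-average type II error at least $e_1$.

**Lemma 4.** *Draw $\mathcal M_*$ uniformly among the sets of size $s$. Draw its curves independently from a prior that is hard for (18), and set the other curves to zero. Then the probability of success tends to zero, uniformly over all rules.*

*Proof.* Let $\Lambda_j$ be the mixture likelihood ratio of column $j$. Choose $t$ with $P_0(\Lambda>t)\le e_0\le P_0(\Lambda\ge t)$. Hardness gives $P_\Pi(\Lambda\le t)\ge e_1$. Fix $h>1$. With probability tending to one, some active index has $\Lambda_j\le t$, and at least $hk$ inactive indices have $\Lambda_j\ge t$.

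Condition on the data and on $\widehat{\mathcal M}$. The posterior probability of a set $\mathcal M$ of size $s$ is proportional to $\prod_{j\in\mathcal M}\Lambda_j$. Suppose that $\mathcal M$ has the two properties above and that the rule succeeds for it. Replace its index of smallest $\Lambda_j$ by an index outside $\widehat{\mathcal M}$ with $\Lambda_j\ge t$. This produces at least $(h-1)k$ sets whose posterior probability is no smaller.

Each resulting set $\mathcal M'$ arises from at most $k$ sets $\mathcal M$. Indeed, the inserted index is the only element of $\mathcal M'$ outside $\widehat{\mathcal M}$, and $|\widehat{\mathcal M}\setminus\mathcal M'|\le k$. So these sets $\mathcal M$ have total posterior probability at most $1/(h-1)$. Let $h\to\infty$. ∎

To prove Theorem 2.2, it remains to find a hard prior on $\mathcal H\{(1-\epsilon)u_n^*\}$ that does not depend on the design. We may pass to subsequences.

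### A.6 Construction of hard priors

*The case $\varkappa=0$.* Use the notation of (12) with $D=1$, $n_l=n\int_lf$ and $\epsilon'=-\epsilon/2$. Draw independent $g_b$ from Lemma 3(b) with $v=v_b$, and call their kernels $\Gamma_b$. Set

$$\rho(t)=RN^{-d}\sum_bg_b(Nt-b+1).$$

Then $[\rho]_d\le R$ and $\|\rho\|_\infty^2=O(u)$. By (12) and the $L^1$ convergence of the block averages of $f$, we have $\mathbb E\int\rho^2f\ge\{1-\eta-o(1)\}u$. For small $\eta$, Hoeffding's inequality shows that

$$\rho\in\mathcal H\{(1-3\epsilon/4)u^\circ\} \tag{20}$$

except with probability $e^{-cN}=o(1/s)$.

Consider either (18), or (3) with $\omega'=\omega$. The mean vector is a sum of orthogonal block components $\theta_b$, with $\|\theta_b\|=O(1/\varsigma)$. By symmetry, the likelihood ratio $\Lambda$ is the product of the independent factors

$$\Lambda_b=\mathbb E_{\theta_b}\big[e^{-\|\theta_b\|^2/2}\cosh\langle\theta_b,G\rangle\big].$$

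For large $n$ we have $\Lambda_b\ge1/2$. Under $P_0$, $\Lambda_b-1$ is $O(\varsigma^{-2})$ in each fixed $L^i$ norm, $i<\infty$. Its variance is $\mathbb E\cosh\langle\theta_b,\theta_b'\rangle-1$, where $\theta_b'$ is an independent copy of $\theta_b$. Taylor's formula therefore gives, for every real $\lambda$,

$$\log\mathbb E_0\Lambda^\lambda=\tfrac12\lambda(\lambda-1)\chi_n^2+O(N\varsigma^{-6}),\qquad\chi_n^2=\tfrac12\sum_b\mathbb E\langle\theta_b,\theta_b'\rangle^2. \tag{21}$$

The remainder is $o(z^2)$.

By (19), the equicontinuity of $\mathcal G$ and $\vartheta=\{1+o(1)\}\rho$, uniformly in the blocks and the functions,

$$\varsigma^2\langle\theta_b,\theta_b'\rangle=\int_0^1g_b(t)\tilde g_b(t)\,\frac f{\omega'}\Big(\frac{b-1+t}N\Big)\,dt+o(1),$$

where $\tilde g_b$ generates $\theta_b'$. Replace $f/\omega'$ by its block averages $\iota_b'$, which converge to it in $L^1$. This gives

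$$2\varsigma^4\chi_n^2=\sum_b\iota_b'^2\|\Gamma_b\|^2+o(N).$$

By Lemma 3 and (12), along a subsequence $\chi_n/z\to\kappa$, where

$$0<\kappa^2\le(1+\delta)^2(1+\eta)(1-\epsilon/2)^q<1$$

for small $\delta$ and $\eta$.

We may assume that $x/z$ converges. Choose $h\notin\{0,\kappa\}$ with $h<\lim x/z$ and $\kappa-h<\lim y/z$. Let $e_0,e_1$ be the errors of the most powerful test $\log\Lambda>(\kappa h-\kappa^2/2)z^2$. By (21), the identity $\mathbb E_\Pi\Lambda^\lambda=\mathbb E_0\Lambda^{\lambda+1}$ and (T4):

- $e_0\to1$ if $h<0$, and otherwise $e_0=e^{-h^2z^2/2+o(z^2)}$;
- $e_1\to1$ if $h>\kappa$, and otherwise $e_1=e^{-(\kappa-h)^2z^2/2+o(z^2)}$.

So the prior is hard. Conditioning it on (20) changes average errors by $o(1/s)$ and preserves hardness.

For large $n$, $\Phi(-x)\le k/p<e_0$. Also $\Phi(-y)<e_1$, because $\{1-\Phi(-y)\}^s\ge1/2$. Hardness for (3) therefore gives $u_n^*\ge(1-3\epsilon/4)u^\circ$. Together with A.3, this proves Theorem 2.3(i). Hardness for (18) and Lemma 4 now prove Theorem 2.2 for $\varkappa=0$.

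*The case $\varkappa>0$.* Use the notation of A.4, but take $a^2=(1-\epsilon)/(1-\epsilon/2)$ in Lemma 2. Let

$$\Theta=\{\rho\in\mathcal H((1-\epsilon)u_n^*):\ \|\theta(\rho)\|\le8M\}.$$

We claim that no test in (3) has level $\Phi(c_2z-x)$ and type II error at most $\Phi(c_2z-y)$ throughout $\Theta$. Otherwise, take $H$ from Lemma 2. On observing $Z=\theta(\rho)+G$, reject when $H(aZ)>0$ or $\|Z_{\le L}\|>M$.

Every $\rho\in\mathcal H\{(1-\epsilon/2)u_n^*\}$ satisfies $a\rho\in\Theta$ or $\|\theta(\rho)\|>8M$. In the second case, (15) and (T2) show that the norm test rejects outside a negligible event. The errors over this class are thus at most $\Phi(-x-c_1z)+O(e^{-z^2})$ and $\Phi(-y-c_1z)+O(e^{-z^2})$. For large $n$ these are below $\Phi(-x)$ and $\Phi(-y)$, which contradicts the definition of $u_n^*$.

The tests of a given level form a convex, weak-* compact set, on which power is linear and continuous. By the minimax theorem, there is a finitely supported prior $\Pi$ on $\Theta$ under which every test in (3) of level $e_0=\Phi(c_2z-x)$ has average type II error above $\Phi(c_2z-y)$.

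Express (18) in an orthonormal basis of $\mathbb R^n$ that begins with the normalized vectors $(U_i1\{T_i\in l\})_i$, and pad with independent noise. Apply (5), (19) and (15), the last with $n_l=\omega(t_l)\sum_{T_i\in l}U_i^2$. For $\rho\in\Theta$, the mean vector of (18) is within

$$C(D^{-d'}+\delta)M\le c_2z/2$$

of $\theta(\rho)$, provided that we choose $D$ large and then $\delta$ small.

By (T1), a test with type II error $e$ at $\rho$ in (18) has error at most $\Phi\{\Phi^{-1}(e)+c_2z/2\}$ at $\rho$ in (3), and the same level. This function of $e$ is concave. By Jensen's inequality, every test of level $e_0$ in (18) has $\Pi$-average type II error at least $e_1=\Phi(c_2z/2-y)$.

Finally, use $\Phi(-t)\ge e^{-t^2/2}/\{\sqrt{2\pi}(1+t)\}$ for $t\ge0$. Since $x\to\infty$, we get $e_0p/k\to\infty$. If $y\le c_2z/4$ then $e_1\to1$, and otherwise $se_1\to\infty$. So $\Pi$ is hard, and Lemma 4 completes the proof of Theorem 2.2. ∎

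### A.7 Proof of Theorem 2.3(iii)

Let $\zeta$ be admissible, with $C_\zeta(0)=1$ and $C_\zeta\in L^2$. It has a spectral density $F$ with $\int F=1$ and $\int C_\zeta^2=2\pi\int F^2$. Its $d$th differences of step $h$ are bounded by $h^d$, so Fatou's lemma gives $\int\lambda^{2d}F\le1$.

Let $F_*(\lambda)=c_*\{1-\lambda^{2d}/(4d+1)\}_+$, normalized to have mass one. Direct integration gives $\int\lambda^{2d}F_*=1$ and $2\pi\int F_*^2=A^\circ$. Moreover,

$$\int FF_*\ge c_*\{1-1/(4d+1)\}=\int F_*^2.$$

The Cauchy–Schwarz inequality yields $A\ge A^\circ$.

For the upper bound, let $g$ be the mean-zero $2\pi$-periodic function with $g^{(d)}(t)=\operatorname{sign}\cos t$. Put $\zeta(t)=\lambda^{-d}g(\lambda t+\phi)$. Here $\phi$ is uniform on $[0,2\pi]$, and $\lambda>0$ is independent of $\phi$ with density $2\lambda^{2d}F_*(\lambda)$. This process is admissible and has spectral density

$$F=\frac8{\pi^2}\sum_{i\ge1\text{ odd}}i^{-2d-3}F_*(\cdot/i).$$

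Its mass $v$ is at least $8/\pi^2$, and the triangle inequality gives $\|F\|\le v\|F_*\|$. Hence $Av^q\le A^\circ v^2$, and so $A\le(\pi^2/8)^{1/(2d)}A^\circ$. ∎
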